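# Online versus Retrospective Adversarial Corruption: The Sample Cost of Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

A retrospective adversary corrupts a fraction $\eta$ of a sample after seeing all of it. An online adversary must decide on each observation before seeing the next. We determine how many additional samples this hindsight can cost, in the worst case over all statistical tasks.

Suppose that a task on $d$ symbols can be solved from $n$ samples against online corruption at rate $\eta+\gamma$. We show that
$$\Theta\Big(\gamma^{-2}\min\{\eta n,d\}\,\log\big(2+\tfrac{d}{\eta n}\big)\Big)$$
samples suffice against retrospective corruption at rate $\eta$, and that some task needs this many. This holds at constant confidence for $\eta\le1/4$, $\gamma\le c\eta$, $n\ge C\gamma^{-2}$ and $d\ge C$, with absolute constants $c,C$.

On arbitrary standard Borel spaces there is a sharp threshold at twice the rate, for $\eta\le1/4$. For estimation in a separable metric space, online tolerance above $2\eta$ gives retrospective tolerance $\eta$, with twice the error and a sample size linear in $n$. Online tolerance below $2\eta$ gives no finite bound, even for testing.

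Finally, we give a reduction for bandits with finitely many reward values and a pooled corruption budget. Its overhead depends neither on the horizon nor on the number of arms.

## 1. Introduction

Guarantees in robust statistics are often proved against an adversary who inspects the entire sample and then alters an $\eta$-fraction of it (Lugosi and Mendelson, 2021). When data arrive in a stream, that adversary knows the future. Bhatt et al. (2022) point this out in their study of Catoni's M-estimator. They call the model *retrospective*, note that an online adversary can do less, and adopt the retrospective model for their bandit application as well.

This convention is safe, but its cost is not evident. An online learner can form a hypothesis and check it on observations that the adversary had not seen when the hypothesis was formed. Against a retrospective adversary, no observation is fresh. We therefore ask:

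*If a task can be solved from $n$ samples under online corruption, how many samples does it need under retrospective corruption?*

The answer depends on the sample space. We review the finite and the general case in turn.

### 1.1. Finite Alphabets

The closest earlier work compares the retrospective adversary with an *oblivious* one, who replaces the law $P$ by a nearby law before any sample is drawn. Blanc et al. (2022) asked whether the two are equivalent and settled several cases. Blanc and Valiant (2025) proved the equivalence in general: on $d$ symbols, subsampling from $\mathrm{poly}(n,\log d)$ observations suffices.

An online adversary can imitate an oblivious one, so their theorem gives a polynomial answer to our question. It does not give the order of growth, and it concerns data that are not collected adaptively.

### 1.2. Arbitrary Sample Spaces

The works above also show that some dependence on $d$ is unavoidable. On infinite spaces, Lechner et al. (2025) separate learnability under adaptive and oblivious additive corruption. Since most estimation problems are posed on infinite spaces, we also ask how much additional tolerance to online corruption removes the dependence on $d$.

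### 1.3. Main Results

1. **The cost on finite alphabets.** Running any learner on a bootstrap sample converts online tolerance $\eta+\gamma$ into retrospective tolerance $\eta$, for $\gamma\le\eta$ (Theorem 3.1). A lower bound for all algorithms shows that the sample size is optimal in $n,d,\eta$ and $\gamma$ simultaneously, in the range stated in the abstract (Theorem 3.2). When $d\ge n^2$, the sample size is multiplied by $\Theta(\eta\gamma^{-2}\log d)$.

2. **A threshold on arbitrary spaces.** For metric estimation with $\gamma\le\eta\le1/4$, online tolerance $2\eta+\gamma$ gives retrospective tolerance $\eta$ with twice the error. The sample size is $O(\gamma^{-2}(\eta n+\log(n/\gamma\delta)))$ at confidence $1-\delta$, whatever the sample space (Theorem 4.1). The factor $2$ in the rate cannot be lowered (Theorem 4.2).

3. **Adaptive sampling.** For $\gamma\le\eta$, any bandit learner with $d$ reward values that tolerates a pooled online budget $\eta+\gamma$ can be protected against an adversary with pooled budget $\eta$ who knows all future rewards. It suffices to repeat each pull $O(\eta\gamma^{-2}\log(d/\eta))$ times (Theorem 5.1).

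The upper bounds share one idea. A retrospective adversary can tell the learner about the future only through the corrupted observations that the learner reads. These carry limited information, which cannot bias a much larger pool of unread observations.

### 1.4. Other Related Work

Contamination models go back to Huber (1964), and a sequential model to Valiant (1985). Canonne et al. (2023) separate oblivious from adaptive corruption for mean testing, and Vallinayagam et al. (2026) compare them for simple hypotheses. Altschuler et al. (2019) study bandit adversaries who see future rewards. Khosravi and Huo (2026) distinguish online from offline attackers for sequential leaderboard claims. These results concern particular tasks.

Our proofs use several known ideas:

- Step-by-step coupling is due to Marton (1986). See Etesami et al. (2020) for its algorithmic counterpart in online tampering.
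- Description-length and posterior arguments come from adaptive data analysis (Dwork et al., 2015; Jung et al., 2020; Blanc, 2023).
- The subset search in Section 4 follows the resilience principle of Steinhardt et al. (2018).
- Rare symbols that encode the distribution appear in the separations of Ben-David et al. (2023) and Lechner et al. (2025).

## 2. Contamination Model

Let $X_1,X_2,\dots$ be i.i.d. from a law $P$ on a standard Borel space $\mathcal X$. A *task* consists of a family of laws and, for each law, a set of acceptable answers. Learners may be randomized and may use the order of the observations. Adversaries may be randomized, may depend on $P$ and on the learner, and do not see the learner's coins.

**Retrospective adversary.** At rate $\eta$, it sees $X_1,\dots,X_m$ and returns $\tilde X_1,\dots,\tilde X_m$ with
$$\sum_{i=1}^m\mathbf 1(\tilde X_i\ne X_i)\le\eta m. \tag{1}$$
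This is the model of Bhatt et al. (2022).

**Online adversary.** It produces $Y_t$ from $X_1,\dots,X_t$ and its own coins, for $t=1,\dots,n$. We use two constraints.

- It has *rate* $\eta$ if $\mathbb P(Y_t\ne X_t\mid\text{everything before round }t)\le\eta$ for every $t$.
- It has *budget* $\eta$ if it changes at most $\eta n$ observations in total.

A retrospective adversary can imitate any online adversary with the same budget. For $\gamma\le\eta$, an online adversary of rate $\eta$ exceeds the budget $\eta+\gamma$ with probability at most $e^{-\gamma^2n/(3\eta)}$. Our concern is the reverse direction.

We write $\mathrm{TV}$ for total variation distance, $P_m$ for the empirical law of the clean sample, and
$$\Phi(x,d)=\min\{x,d\}\log(2+d/x).$$
Logarithms are natural unless a base is shown.

## 3. Reduction for Finite Alphabets

**Bootstrap reduction.** Given $\tilde X_1,\dots,\tilde X_m$, draw $n$ of them uniformly with replacement. Pass them to the learner in the order drawn.

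**Theorem 3.1.** *Let $|\mathcal X|=d$, $0<\gamma\le\eta<1/2$ and $0<\delta\le1/2$. Put $k=\eta n+\log(n/(\gamma\delta))$, and suppose that*
$$m\ge200\,\gamma^{-2}\big(\Phi(k,d)+\log(1/\delta)\big).$$
*For every $P$ and every retrospective adversary of rate $\eta$, the bootstrap sequence is within total variation $\delta$ of the output of an online adversary of rate $\eta+\gamma$.*

*In particular, if a learner fails with probability at most $\delta_0$ against online rate $\eta+\gamma$, its bootstrap version fails with probability at most $\delta_0+\delta$ against retrospective rate $\eta$.*

The reduction needs no knowledge of the task and adds only the time to draw the sample. For $k\le d$, the quantity $\Phi(k,d)$ is, up to constants, the number of bits needed to describe a multiset of $k$ corrupted symbols.

### 3.1. Minimax Lower Bound

The next result shows that no other method needs fewer samples, even one designed for the task.

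**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $\eta\le1/4$, $0<\gamma\le c\eta$, $n\ge C\gamma^{-2}$ and $d\ge C$. There is a binary testing task on $d$ symbols such that:*

*(i) one test on $n$ samples fails with probability at most $1/20$ against every online adversary with rate $\eta+\gamma$ or budget $\eta+\gamma$;*

*(ii) whenever $12\gamma^{-2}\le m\le c\gamma^{-2}\Phi(\eta n,d)$, every test on $m$ samples fails with probability at least $0.45$ for some law in the task and some retrospective adversary of rate $\eta$.*

Under the alternative in this task, about a $2\eta$-fraction of the observations are *hints*. Each reveals a piece of a long sign vector, toward which the remaining data are slightly biased. An online learner reads the hints and checks them on later data. A retrospective adversary defeats the check by writing hints that fit the noise.

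Consider all tasks on $d$ symbols that can be solved from $n$ samples with failure probability $1/20$ against online rate $\eta+\gamma$. Let $m^*(n,d,\eta,\gamma)$ be the least $m_0$ such that each of them can be solved from every $m\ge m_0$ samples with failure probability $1/10$ against retrospective rate $\eta$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, and up to absolute constants,*
$$m^*(n,d,\eta,\gamma)\asymp\frac{\min\{\eta n,d\}}{\gamma^2}\,\log\Big(2+\frac d{\eta n}\Big).$$

### 3.2. Comparison with Blanc and Valiant (2025)

Their theorem assumes only robustness to oblivious corruption, and it needs no slack in the rate. Theorem 3.1 assumes more and gives a sample size linear in $n$. The slack is necessary for linearity.

**Corollary 3.4.** *There are absolute constants $c',C'>0$ such that, for $0<\eta\le1/4$, $n\ge C'\eta^{-2}$ and $d\ge n^2$,*
$$c'\eta n^2\log d\le m^*(n,d,\eta,0)\le C'\eta n^3\log d.$$

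An oblivious adversary is online. Hence the quadratic lower bound also applies to the comparison of oblivious and retrospective corruption, for all algorithms. The earlier lower bounds that we know of for that comparison are nearly linear in $n$.

## 4. Reduction for Arbitrary Sample Spaces

Let $\theta(P)$ be a parameter in a separable metric space $(\Theta,\rho)$, and let $\hat\theta$ be an estimator on $n$ observations. Fix $r>0$. A finite list of points *endorses* $\theta$ if $\hat\theta$, run on $n$ uniform draws from the list, satisfies $\rho(\hat\theta,\theta)<r$ with probability greater than $1/2$.

**Subset estimator.** Fix an enumerated dense subset of $\Theta$. Return its first element $\theta$ with the following property: for some $S\subseteq[m]$ with $|S|\ge(1-\eta)m$, every $T\subseteq S$ with $|T|\ge(1-2\eta)m$ gives a list $(\tilde X_i)_{i\in T}$ that endorses $\theta$. If there is no such element, return a fixed point.

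**Theorem 4.1.** *Let $0<\gamma\le\eta\le1/4$ and $0<\delta\le1/2$. Suppose that $\rho(\hat\theta,\theta(P))<r$ with probability at least $3/4$ against every online adversary of rate $2\eta+\gamma$. If*
$$m\ge200\,\gamma^{-2}\big(\eta n+\log(n/(\gamma\delta))\big),$$
*then the subset estimator has error less than $2r$ with probability at least $1-\delta$ against every retrospective adversary of rate $\eta$.*

The bound involves neither $\mathcal X$ nor $\Theta$, and the confidence enters additively. Testing is the case $\Theta=\{0,1\}$ and $r=1/2$, in which no accuracy is lost. The subset estimator is not computationally efficient.

### 4.1. Lower Bound on the Rate

**Theorem 4.2.** *Let $0<\eta\le1/4$ and $0\le\eta'<2\eta$. There is a binary testing task on a countable alphabet such that:*

*(i) for each $\delta>0$, a finite sample size suffices for failure probability $\delta$ against online rate $\eta'$;*

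*(ii) for all sufficiently large $m$, every test on $m$ samples has worst-case failure probability at least $0.45$ against retrospective rate $\eta$.*

Thus, already on the real line, adopting the retrospective model at the same rate can make a solvable online task unsolvable.

## 5. Application: Bandits and Adaptive Sampling

Consider a countable set of arms. Arm $a$ has law $P_a$ on an alphabet of $d\ge2$ symbols, and its $s$-th pull has clean value $W_{a,s}\sim P_a$. All these values are independent.

A retrospective adversary knows the whole table $W$ at the outset. An online adversary sees each clean value only when it is pulled. Both see the chosen arms and decide at each pull what to deliver. A *budget* $\eta$ now means that at most an $\eta$-fraction of all pulls are changed, distributed among the arms in any way.

**Algorithm 1** (Thinning)

1. **Input:** a learner that makes $n$ pulls, and an integer $M$.
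2. For $t=1,\dots,n$:
   - obtain the learner's next arm $a_t$ and pull it $M$ times;
   - after receiving the $M$ values, draw $J_t$ uniformly from $[M]$;
   - give the learner the $J_t$-th value, denoted by $Y_t$.
3. **Output:** the learner's answer.

**Theorem 5.1.** *Let $0<\gamma\le\eta<1/2$ and $M\ge200\,\eta\gamma^{-2}\log(d/\eta)$. Fix any learner, any laws $(P_a)$, and any retrospective adversary with budget $\eta$ on the $nM$ pulls of Algorithm 1. There is an online adversary with budget $\eta+\gamma$ on $n$ pulls such that the two laws of*
$$(a_1,Y_1,\dots,a_n,Y_n,\text{answer})$$
*are within total variation $5\exp(-\gamma^2n/(40\eta))$.*

The theorem transfers any guarantee about the learner's choices or its answer, including best arm identification within a fixed horizon. It requires robustness to a pooled budget, which is stronger than robustness to a separate rate for each arm.

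When $d\ge n^2$ and the assumptions of Theorem 3.2 hold, that theorem shows that the order of $M$ is optimal, even with a single arm.

## 6. Conclusion

We determined the worst-case sample cost of hindsight on finite alphabets, for small relative slack in the rate and $n\ge C\gamma^{-2}$. For estimation on arbitrary spaces, we located the threshold at twice the rate. We also extended the reduction to adaptive sampling.

Three questions remain open. With equal rates, Corollary 3.4 leaves a factor $n$ between the bounds. We do not know whether the sample size in Theorem 4.1 is optimal. Nor do we know whether that theorem has a computationally efficient version.

## References

J. Altschuler, V.-E. Brunel, and A. Malek. Best arm identification for contaminated bandits. *J. Mach. Learn. Res.*, 20(91):1–39, 2019.

S. Ben-David, A. Bie, G. Kamath, and T. Lechner. Distribution learnability and robustness. In *NeurIPS*, 2023.

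S. Bhatt, G. Fang, P. Li, and G. Samorodnitsky. Minimax M-estimation under adversarial corruption. In *ICML*, 2022.

G. Blanc. Subsampling suffices for adaptive data analysis. In *STOC*, 2023.

G. Blanc, J. Lange, A. Malik, and L.-Y. Tan. On the power of adaptivity in statistical adversaries. In *COLT*, 2022.

G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. In *STOC*, 2025.

C. Canonne, S. Hopkins, J. Li, A. Liu, and S. Narayanan. The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. In *FOCS*, 2023.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NeurIPS*, 2015.

O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In *SODA*, 2020.

P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35(1):73–101, 1964.

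C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. In *ITCS*, 2020.

H. Khosravi and X. Huo. Certified corruption budgets: Anytime-valid leaderboard claims under adaptive rigging. arXiv:2610.10597, 2026.

T. Lechner, A. Bie, and G. Kamath. On the learnability of distribution classes with adaptive adversaries. In *ICML*, 2025.

G. Lugosi and S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Ann. Statist.*, 49(1):393–410, 2021.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 32(3):445–446, 1986.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

L. G. Valiant. Learning disjunctions of conjunctions. In *IJCAI*, 1985.

S. Vallinayagam, A. Pensia, and V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741, 2026.

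## A. Proofs of Main Results

We use the Hoeffding–Azuma inequality and the following Chernoff bounds. If the conditional probabilities of a sequence of adapted indicators sum to at most $\mu$, then their sum $S$ satisfies
$$\mathbb P(S\ge\mu+x)\le e^{-x^2/(3\mu)}\quad(0\le x\le\mu),\qquad \mathbb P(S\ge x)\le2^{-x}\quad(x\ge6\mu). \tag{2}$$
We also use the usual lower-tail bound for binomial variables.

Write $d_H$ for Hamming distance. Marton's (1986) inequality states that any law $Q$ on $\mathcal X^m$, with $\mathcal X$ finite, has a coupling with $P^{\otimes m}$ such that
$$\mathbb E\,d_H\le\sqrt{m\,\mathrm{KL}(Q\|P^{\otimes m})/2}. \tag{3}$$

### A.1. Three Lemmas

**Lemma A.1.** *Fix at most $n$ indices in $[m]$, where $n\le\gamma m/4$. Let the set $A$ depend measurably on the clean observations at these indices only. Then*
$$\mathbb P\big(P_m(A)-P(A)>\gamma/2\big)\le e^{-m\gamma^2/8}.$$

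*Proof.* The fixed indices contribute at most $\gamma m/4$ to $\sum_i(\mathbf 1_A(X_i)-P(A))$. The other observations are independent of $A$. By Hoeffding's inequality, they contribute more than $\gamma m/4$ with probability at most $e^{-m\gamma^2/8}$. ∎

For a random sequence $Y_1,\dots,Y_n$ and $0\le t<n$, let $q_t$ be the conditional law of $Y_{t+1}$ given $Y_1,\dots,Y_t$. Define
$$A_t=\Big\{\frac{dq_t}{d(q_t+P)}>\frac12\Big\},$$
using a jointly measurable version of the density. Then $A_t$ is a fixed function of $Y_1,\dots,Y_t$, and $\mathrm{TV}(q_t,P)=q_t(A_t)-P(A_t)$.

**Lemma A.2.** *Let $R$ and $P_m$ be random laws, with any joint distribution, such that $\mathrm{TV}(R,P_m)\le\kappa$. Given $(R,P_m)$, let $Y_1,\dots,Y_n$ be i.i.d. from $R$. Suppose that each event*
$$E_t=\{P_m(A_t)-P(A_t)>\gamma/2\},\qquad 0\le t<n,$$
*has probability at most $p$. Then the sequence $Y$ is within total variation $2np/\gamma$ of the output of an online adversary of rate $\kappa+\gamma$ acting on an i.i.d. sample from $P$.*

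*Proof.* Since $q_t=\mathbb E[R\mid Y_{\le t}]$,
$$\mathrm{TV}(q_t,P)=\mathbb E[R(A_t)-P(A_t)\mid Y_{\le t}]\le\kappa+\gamma/2+\mathbb P(E_t\mid Y_{\le t}).$$
By Markov's inequality and a union bound, $\mathrm{TV}(q_t,P)\le\kappa+\gamma$ for all $t<n$, except with probability $2np/\gamma$.

The online adversary evaluates $q_t$ at its own previous outputs. If $\mathrm{TV}(q_t,P)\le\kappa+\gamma$, it outputs a draw from $q_t$ that is maximally coupled with the next clean observation. Otherwise it leaves that observation unchanged. This adversary has rate $\kappa+\gamma$, and its output can be coupled to agree with $Y$ until the first violation. ∎

Both lower bounds use an alphabet containing a blank $\bot$, *hints*, and *data* symbols. A null law $P_0$ gives mass $q$ to $\bot$ and none to hints. Each alternative $P_\theta$ gives mass $q$ to hints and none to $\bot$.

**Lemma A.3.** *Let $\theta$ be random and let $X^1\sim P_\theta^{\otimes m}$ given $\theta$. Obtain $X^\circ$ from $X^1$ by replacing every hint with $\bot$. Suppose that, for some $s\ge0$:*

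- *$X^\circ$ can be coupled with $X^0\sim P_0^{\otimes m}$ so that $d_H(X^\circ,X^0)\le sm$ with probability at least $0.95$;*
- *$\mathbb P(\mathrm{Bin}(m,q/2)>(\eta-s)m)\le1/40$.*

*Then every test fails with probability at least $0.45$ under $P_0$ or some $P_\theta$, for some retrospective adversary of rate $\eta$.*

*Proof.* Place $\theta,X^1,X^\circ,X^0$ on one probability space. Obtain $V$ from $X^1$ by blanking each hint independently with probability $1/2$. Both $d_H(V,X^1)$ and $d_H(V,X^\circ)$ have law $\mathrm{Bin}(m,q/2)$. Hence, with probability at least $0.9$, the sequence $V$ is within distance $\eta m$ of both $X^1$ and $X^0$.

Each adversary draws $V$ from its conditional law given what that adversary knows, namely $(\theta,X^1)$ or $X^0$. It outputs $V$ if (1) permits, and otherwise changes nothing. On the common space, the two corrupted samples agree with probability at least $0.9$. So the null error and the average alternative error sum to at least $0.9$. ∎

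### A.2. Proof of Theorem 3.1

Let $R$ be the empirical law of the corrupted sample. Then $\mathrm{TV}(R,P_m)\le\eta$, and the bootstrap sequence $Y$ is conditionally i.i.d. from $R$.

**Case $k\ge d$.** A union bound over subsets of $\mathcal X$ gives
$$\mathbb P\big(\mathrm{TV}(P_m,P)>\gamma\big)\le2^de^{-2m\gamma^2}\le\delta.$$
The online adversary draws an independent copy of $R$ at the outset. If that copy is within $\eta+\gamma$ of $P$, the adversary maximally couples each observation to it. Otherwise it changes nothing.

**Case $k<d$.** Now $m\ge200\gamma^{-2}k\log(2+d/k)$ and $\log(2+d/k)\ge1$. Also $k\ge\gamma n$, so $n\le\gamma m/4$.

Fix $t<n$. Since $Y$ is exchangeable, $A_t$ depends only on the multiset $\{Y_1,\dots,Y_t\}$. Put $A_t=\emptyset$ on multisets of probability zero. Let $J$ count the draws among the first $t$ that hit changed positions. By (2),
$$\mathbb P(J>8k)\le2^{-8k}\le e^{-5k}.$$

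Fix $j\le\min\{8k,t\}$, a multiset $Z$ of $j$ symbols, and a tuple $\mathbf i\in[m]^{t-j}$. Consider the event that $J=j$, the changed values drawn form $Z$, and the unchanged positions drawn are $\mathbf i$, in that order. Given the clean and corrupted samples, this event has probability at most
$$\binom tj\eta^jm^{-(t-j)}\le\frac{(\eta n)^j}{j!}\,m^{-(t-j)}.$$

On this event, $A_t$ is a fixed function of $Z$ and the clean observations at $\mathbf i$. Apply Lemma A.1 to that function, and sum over $\mathbf i$, $Z$ and $j$. For each $j\le8k$ there are at most $\binom{d+j}{j}\le(e(1+d/k))^{8k}$ multisets. Also $\sum_j(\eta n)^j/j!\le e^k$. Therefore
$$\mathbb P(E_t)\le e^{-5k}+\exp\Big(k+8k\log\big(e(1+d/k)\big)-m\gamma^2/8\Big)\le2e^{-5k}.$$

Lemma A.2 with $\kappa=\eta$ bounds the total variation by $4(n/\gamma)e^{-5k}$. This is at most $\delta$, because $e^{-k}\le\gamma\delta/n\le1/4$. ∎

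### A.3. Proof of Theorem 3.2

Throughout, $c$ is sufficiently small and $C$ is sufficiently large.

**The task.** Put
$$q=2\eta-2\gamma,\qquad \beta=4096\gamma,\qquad B=\Big\lfloor\frac{\min\{\eta n,d\}}{200}\Big\rfloor,\qquad L=\Big\lfloor\log_2\frac d{4B}\Big\rfloor,\qquad D=BL.$$
Then $\beta\le1/2$ and $L\ge\log(2+d/(\eta n))$. Hence $D\ge\Phi(\eta n,d)/400$.

The alphabet consists of $\bot$, the hints $(b,u)\in[B]\times\{\pm1\}^L$, and the data symbols $(j,x)\in[D]\times\{\pm1\}$. Its size is $1+B2^L+2BL\le1+d/2\le d$.

Split $\theta\in\{\pm1\}^D$ into blocks $\theta^1,\dots,\theta^B$ of length $L$. Let $U$ be uniform on the data symbols, and let $U_\theta(j,x)=(1+\beta x\theta_j)/(2D)$. The task is to distinguish
$$P_0=q\delta_\bot+(1-q)U\qquad\text{from the family}\qquad P_\theta=\frac qB\sum_{b=1}^B\delta_{(b,\theta^b)}+(1-q)U_\theta.$$

**Part (i): the test.** Let $S_\bot$ and $S_h$ count the observed blanks and hints. Put $\ell=(\eta-5\gamma)n$, $h=(\eta+2\gamma)n$ and $n_1=\lfloor3n/4\rfloor$.

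1. If $S_h>h$ or $S_\bot<\ell$, answer "alternative".
2. Otherwise, if $S_\bot>h$ or $S_h<\ell$, answer "null".
3. Otherwise, answer "alternative" exactly when $\sum_{t>n_1}f(Y_t)>16\gamma n$.

The function $f$ is built from the first $n_1$ observations. For each $b$, let $\hat\theta^b$ be a word $u$ such that $(b,u)$ occurs at least $\eta n/(10B)$ times among them. If there is no such word, let $\hat\theta^b=0$. Set $f(j,x)=x\hat\theta_j$, and set $f=0$ on blanks and hints.

Because the adversary is online, $f$ is independent of $(X_t)_{t>n_1}$. Given $f$, each later $f(X_t)$ has mean $0$ under $P_0$, and mean $(1-q)\beta\langle\hat\theta,\theta\rangle/D$ under $P_\theta$.

**Good events.** Consider the following four events.

- (a) At most $h$ observations are changed.
- (b) At least $(2\eta-3\gamma)n=\ell+h$ clean observations are blanks or hints.
- (c) The sum $\sum_{t>n_1}f(X_t)$ is within $\gamma n$ of its conditional mean given $f$.
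- (d) Under $P_\theta$, the first $n_1$ clean observations contain at least $1.45\eta n$ hints, and no set of at most $B/8$ blocks receives more than $0.25\eta n$ of them.

Events (a)–(c) fail with probability $O(e^{-\Omega(\gamma^2n)})$, by the Chernoff and Hoeffding bounds. In (d), the total count has mean at least $1.48\eta n$, so it is too small with probability $e^{-\Omega(\eta n)}$. A fixed set of at most $B/8$ blocks has mean count at most $3\eta n/16$. By (2), the second condition in (d) fails with probability at most
$$2^Be^{-\eta n/144}\le e^{-\eta n/300}.$$
Thus all the relevant events hold with probability at least $19/20$. We show that the test is then correct.

**Steps 1 and 2.** Under $P_0$, events (a) and (b) give $S_h\le h$ and $S_\bot\ge\ell$. Under $P_\theta$, they give $S_\bot\le h$ and $S_h\ge\ell$. So neither step gives a wrong answer.

**Step 3.** Here both counts lie in $[\ell,h]$, and $h-\ell=7\gamma n$.

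Under $P_\theta$, every observed blank is a change. Since $S_\bot\ge\ell$, at most $7\gamma n$ changes produce a hint or a data symbol. By (b) and $S_h\le h$, at least $\ell$ changes overwrite a hint. So at most $7\gamma n$ changes overwrite a data symbol.

The same argument applies under $P_0$, with blanks and hints exchanged. In both cases,
$$\Big|\sum_{t>n_1}f(Y_t)-\sum_{t>n_1}f(X_t)\Big|\le14\gamma n. \tag{4}$$
Under $P_0$, event (c) and (4) bound the statistic by $15\gamma n$, so the answer is correct.

Under $P_\theta$, at least $1.45\eta n-h\ge0.4\eta n$ hints in the first $n_1$ rounds are unchanged. Call a block *rich* if it receives at least $\eta n/(10B)$ of these. The other blocks receive at most $0.1\eta n$ in total, so the rich blocks receive at least $0.3\eta n$. By (d), there are more than $B/8$ rich blocks. Each has $\hat\theta^b\ne0$.

Decoding a block to a wrong word requires $\eta n/(10B)$ forged hints. This happens for at most $70\gamma B/\eta\le B/32$ blocks. Consequently
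$$\langle\hat\theta,\theta\rangle\ge L\big(B/8-2B/32\big)=D/16.$$
The conditional mean in (c) is therefore at least $\frac n4\cdot\frac12\cdot\frac\beta{16}=32\gamma n$. By (c) and (4), the statistic is at least $17\gamma n$, so the answer is correct.

**Part (ii).** Take $\theta$ uniform, and let $Q$ be the law of $X^\circ$ in Lemma A.3. It is the mixture of the laws $(q\delta_\bot+(1-q)U_\theta)^{\otimes m}$. With $\theta'$ an independent copy of $\theta$,
$$1+\chi^2(Q\|P_0^{\otimes m})=\mathbb E\Big(1+\frac{(1-q)\beta^2\langle\theta,\theta'\rangle}D\Big)^m\le\cosh^D\Big(\frac{m\beta^2}D\Big)\le\exp\Big(\frac{m^2\beta^4}{2D}\Big).$$
Since $\mathrm{KL}\le\log(1+\chi^2)$, inequality (3) gives a coupling with
$$\mathbb E\,d_H(X^\circ,X^0)\le\frac{m\beta^2}2\sqrt{\frac mD}\le\frac{\gamma m}{40}.$$
The last step uses $m\le c\gamma^{-2}\Phi(\eta n,d)\le400cD\gamma^{-2}$. By Markov's inequality, the first condition of Lemma A.3 holds with $s=\gamma/2$.

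For the second condition, $q/2=\eta-\gamma$, so (2) gives
$$\mathbb P\big(\mathrm{Bin}(m,q/2)>(\eta-\gamma/2)m\big)\le e^{-\gamma^2m/(12\eta)}\le e^{-4}<1/40.$$
Lemma A.3 completes the proof. ∎

### A.4. Proofs of Corollaries 3.3 and 3.4

For Corollary 3.3, apply Theorem 3.1 with $\delta=1/20$. Since $n\ge\gamma^{-2}$, we have $\eta n\ge\sqrt n$, and hence $k\asymp\eta n$. This gives the upper bound. Theorem 3.2 at $m=\lfloor c\gamma^{-2}\Phi(\eta n,d)\rfloor$ gives the lower bound. This $m$ exceeds $12\gamma^{-2}$ when $C$ is large.

For the lower bound in Corollary 3.4, apply Theorem 3.2 with $\gamma=\sqrt{C/n}$. A test that tolerates rate $\eta+\gamma$ also tolerates rate $\eta$. Moreover, $\Phi(\eta n,d)\ge\frac12\eta n\log d$ when $d\ge n^2$.

For the upper bound, apply Theorem 3.1 with $\gamma=1/(40n)$ and $\delta=1/40$. Again $k\asymp\eta n$. Modify the resulting online adversary so that it cancels each proposed change with probability $\gamma/(\eta+\gamma)$, and makes no changes after its first cancellation. The new adversary has rate $\eta$. Its output differs from the old one with probability at most $n\gamma=1/40$. ∎

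### A.5. Proof of Theorem 4.1

Let $E$ be the event that, for some $T\subseteq[m]$ with $|T|\ge(1-2\eta)m$, the clean list $(X_i)_{i\in T}$ does not endorse $\theta(P)$.

**The event $E$ has probability at most $\delta$.** Suppose otherwise, and condition on $E$. Let $T$ be the first offending set in a fixed order. Let $R$ be the empirical law of $(X_i)_{i\in T}$, and let $Y_1,\dots,Y_n$ be uniform draws from this list. Then $\mathrm{TV}(R,P_m)\le2\eta$. By the choice of $T$, the estimator $\hat\theta(Y)$ has error less than $r$ with probability at most $1/2$.

Define $A_t$ and $E_t$ under this conditioned law. Given the clean sample, the first $t$ indices drawn equal any prescribed tuple with probability at most
$$((1-2\eta)m)^{-t}\le e^{4\eta n}m^{-t}.$$
Conditioning on $E$ multiplies the probability of any event about the clean sample by at most $1/\delta$. Also $n\le\gamma m/4$. Summing Lemma A.1 over tuples gives
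$$\mathbb P(E_t\mid E)\le p:=\delta^{-1}e^{4\eta n-m\gamma^2/8}.$$

With $k=\eta n+\log(n/(\gamma\delta))\ge\log4$, we get $2np/\gamma\le2e^{5k-25k}\le1/8$. By Lemma A.2 with $\kappa=2\eta$, there is an online adversary of rate $2\eta+\gamma$ against which $\hat\theta$ succeeds with probability at most $5/8$. This contradicts the hypothesis.

**Outside $E$, the error is less than $2r$.** Let $S^*$ be the set of unchanged positions. Every $T\subseteq S^*$ with $|T|\ge(1-2\eta)m$ endorses $\theta(P)$.

By Fatou's lemma, the probability of an open ball is lower semicontinuous in its center. So each list endorses an open set of parameters. There are finitely many lists, and therefore some element of the dense set qualifies with $S=S^*$.

Now let $(\theta,S)$ be any qualifying pair. The set $T=S\cap S^*$ has at least $(1-2\eta)m$ elements, so it endorses both $\theta$ and $\theta(P)$. The open balls of radius $r$ around these two points each have probability greater than $1/2$ under the same law. They intersect, and hence $\rho(\theta,\theta(P))<2r$. ∎

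### A.6. Proof of Theorem 4.2

Choose $q\in(\eta',2\eta)$ and an integer $N_0$ with $g:=1/2-\eta'-1/N_0>0$. For $N\ge N_0$, let $\mathcal D_N$ be disjoint sets of $N^2$ data symbols. For each $N$-element subset $\theta$ of $\mathcal D_N$, introduce a hint $h_\theta$. The null laws and the alternatives are, respectively,
$$q\delta_\bot+(1-q)\,\mathrm{Unif}(\mathcal D_N)\qquad\text{and}\qquad q\delta_{h_\theta}+(1-q)\,\mathrm{Unif}(\theta).$$

**Part (i).** Answer "alternative" exactly when some $h_\theta$ occurs among the first $n_1$ observations and more than half of the next $n_2$ observations lie in $\theta\cup\{h_\theta\}$.

Under an alternative, each observation equals the true hint with conditional probability at least $q-\eta'$. It lies in the corresponding set with conditional probability at least $1-\eta'\ge1/2+g$.

Under a null, an observation lies in any previously announced set with conditional probability at most $1/N_0+\eta'=1/2-g$. By the Hoeffding–Azuma inequality, the failure probability in either case is at most
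$$e^{-(q-\eta')n_1}+n_1e^{-2g^2n_2}.$$
This can be made arbitrarily small.

**Part (ii).** Given $m$, take $N\ge\max\{N_0,20m^2\}$. Let $P_0$ be the null law on $\mathcal D_N$, and let $\theta$ be a uniform $N$-element subset of $\mathcal D_N$.

The blank positions have the same law in $X^\circ$ and $X^0$. Given these positions, in either sample the data symbols are distinct except with probability $m^2/(2N)\le1/40$. Conditional on being distinct, they form a uniform tuple of distinct elements of $\mathcal D_N$. So the first condition of Lemma A.3 holds with $s=0$. The second holds for all large $m$, because $q/2<\eta$. ∎

### A.7. Proof of Theorem 5.1

Represent the learner by the conditional laws of its next action given its history, using fresh coins in each round. In Algorithm 1, let $X_{t,1},\dots,X_{t,M}$ be the clean values in round $t$. Put
$$V_t=X_{t,J_t},\qquad D_t=\mathbf 1(Y_t\ne V_t).$$
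Let $\mathcal F_t$ record the arms, clean blocks, indices $J_s$ and values $Y_s$ from the rounds before $t$, together with $a_t$.

Let $\nu_t$ be the law of $V_t$ given $\mathcal F_t$, and define
$$A_t=\{x:\nu_t(x)>P_{a_t}(x)\},\qquad\tau_t=\mathrm{TV}(\nu_t,P_{a_t}),\qquad\xi_t=\frac1M\sum_{j=1}^M\mathbf 1(X_{t,j}\in A_t)-P_{a_t}(A_t).$$
Put $A_t=\emptyset$ on histories of probability zero. The index $J_t$ is uniform and independent of the block and of $\mathcal F_t$. Therefore $\mathbb E[\xi_t\mid\mathcal F_t]=\tau_t$.

**The online adversary.** It maintains a simulated history $\mathcal F_t$. On receiving a clean value $X_t'\sim P_{a_t}$, it draws $V_t\sim\nu_t$, maximally coupled with $X'_t$. It then draws the block, $J_t$ and $Y_t$ from their conditional law given $(\mathcal F_t,V_t)$, and delivers $Y_t$.

By induction, the simulated history has exactly the law of the history of Algorithm 1. The adversary makes at most $\sum_t(D_t+F_t)$ changes, where $F_t=\mathbf 1(V_t\ne X_t')$ has conditional mean $\tau_t$. We bound the two sums.

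**Corrupted values that are kept.** In Algorithm 1, given everything before $J_t$ is drawn, the mean of $D_t$ is the changed fraction of block $t$. These fractions sum to at most $\eta n$. By (2),
$$\sum_tD_t\le(\eta+\gamma/2)n \tag{5}$$
except with probability $e^{-\gamma^2n/(12\eta)}$.

**Coupling failures.** Conditionally on the past, $\mathbb Ee^{F_t}\le e^{2\tau_t}$. Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, we also have $\mathbb Ee^{-\xi_t/2-\xi_t^2/4}\le e^{-\tau_t/2}$.

Apply Markov's inequality to the two resulting supermartingales, with $\lambda=\gamma n/40$. Except with probability $2e^{-\lambda}$,
$$\sum_tF_t\le2\sum_t\tau_t+\lambda\le2\sum_t\xi_t+\sum_t\xi_t^2+\gamma n/8. \tag{6}$$

**Bias of the clean blocks.** Define the *advice* $z\in(\mathcal X\cup\{*\})^n$ by $z_t=Y_t$ if $D_t=1$, and $z_t=*$ otherwise. On (5), at most $2\eta n$ entries differ from $*$. The number of such strings is at most
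$$\big(ed/(2\eta)\big)^{2\eta n}\le\exp\big(2.5\,\eta n\log(d/\eta)\big).$$

For each fixed $z$, replay Algorithm 1 with the same table, learner coins and indices $J_t$. In the replay, give the learner $z_t$ when $z_t\ne*$, and the clean value otherwise. Compute $A_t$ by the same function of the history. If the actual advice is $z$, the replay and the actual run have the same history.

The replay never looks ahead, so each of its blocks is conditionally i.i.d. from $P_{a_t}$. Hoeffding's bounds give, conditionally on its past,
$$\mathbb Ee^{u\xi_t}\le e^{u^2/(8M)}\quad(u\in\mathbb R),\qquad\mathbb Ee^{M\xi_t^2}\le1+\int_0^\infty2e^{v-2v}\,dv=3.$$
Hence, in each replay,
$$\mathbb P\Big(\sum_t\xi_t>\frac{\gamma n}8\Big)\le e^{-M\gamma^2n/32},\qquad\mathbb P\Big(\sum_t\xi_t^2>\frac{\gamma n}8\Big)\le3^ne^{-M\gamma n/8}.$$

Take a union bound over $z$. We have $M\gamma^2\ge200\eta\log(d/\eta)$, $\gamma\le\eta$ and $\log(d/\eta)\ge\log4$. It follows that the probability that (5) holds while either sum exceeds $\gamma n/8$ is at most $2e^{-\eta n}$.

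**Conclusion.** Outside the exceptional events, (6) gives $\sum_tF_t\le\gamma n/2$. Together with (5), the adversary then makes at most $(\eta+\gamma)n$ changes. The exceptional events have total probability at most
$$e^{-\gamma^2n/(12\eta)}+2e^{-\gamma n/40}+2e^{-\eta n}\le5e^{-\gamma^2n/(40\eta)}.$$
Let the adversary stop making changes once a further change would exceed its budget. This alters the transcript only on the exceptional events. ∎
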